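\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\fa}{\mathfrak a}
\newcommand{\av}[1]{\big\langle\!\big\langle #1\big\rangle\!\big\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\per}{per}
\newcommand{\pf}{\noindent\textit{Proof:} }
\begin{document}
\title{Limits of Nash equilibria for games with hard congestion on lattice graphs, for arbitrary time horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a game on the discrete torus in which each node holds at most one player and a positive fraction of the nodes is occupied. Each player applies a bounded control, at a strongly convex local cost, to a diffusively rescaled random walk. In dimension $d\ge2$, with no restriction on the horizon or on the size of the payoffs, the Nash equilibria are tight and every limit point is a possibly random solution of a mean field game system. Its coefficients come from the corrector of a tagged particle in the exclusion process. Deterministic solutions always exist, and each of them is a limit of approximate equilibria. For smooth costs and crowd-averse payoffs, the solution is unique and the whole sequence converges below a density threshold that does not depend on the horizon. In dimension one, if the payoffs are Lipschitz functions of the position and the zero control is the cheapest, the equilibrium effort tends to zero.
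\end{abstract}

\section*{Introduction}

Mean field games \cite{LL,HMC} describe equilibria among many small players. Gu\'eant \cite{G} wrote their equations on a graph, with a cost of moving that may depend on the crowd at both ends of an edge, and proved existence and a uniqueness criterion. In that model each node carries a continuum of players. In a dense crowd the situation is the opposite: a place holds one person, and congestion at the target node means that the move is impossible. We ask which equations describe a large graph in that case. Three lines of work bear on this question.

The first takes the macroscopic equations as given. Lions' uniqueness condition for local congestion is developed in \cite{AP}. On a finite state space, \cite{CDF} gives a criterion for jump rates that depend on the distribution. Burger et al.\ \cite{BDMW} use mobilities such as $m(1-m)$, motivated by lattice exclusion, in optimal control and mean field game models of pedestrians.

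The second derives mean field games from finite games. For interactions of macroscopic range, see \cite{GMS,CDLL}, and Lacker \cite{La}, who showed without any uniqueness assumption that the limit points of closed-loop equilibria are random mean field equilibria. Local couplings are obtained by Cardaliaguet \cite{Ca} and Djete \cite{Dj}. In these works each player interacts with a diverging number of others, so that no single neighbor matters.

The third is the theory of the exclusion process, whose particles do not optimize. A tagged particle has a self-diffusion coefficient $D(\rho)$ given by an infinite-dimensional cell problem \cite{KV,Sp,LOV1,LOV2}. This coefficient governs colored particles and their large deviations \cite{Q,QRV}.

We identify the limit of the game played by the particles of the exclusion process. For $d\ge2$ it is the system
\begin{equation}\label{mfg}
\begin{cases}
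\partial_tu+\dv(D(m)\nabla u)+\big(V(m,\nabla u)-(1-D(m))\nabla\log m\big)\cdot\nabla u+R(x,m,\nabla u)=0,\\
\partial_tm=\Delta m-\dv(mV(m,\nabla u)),\qquad u_T=g,\quad m_0=m^0,
\end{cases}
\end{equation}
where $V$ and $R$ are computed from the cell problem. Controls are bounded and costs are strongly convex, but nothing is assumed small or monotone. As in \cite{La}, the general statement concerns limit points, which are allowed to be random (Theorem \ref{conv}). Conversely, deterministic solutions exist and are all limits of approximate equilibria (Theorem \ref{exist}). For smooth costs and crowd-averse payoffs at low density, we prove uniqueness and hence full convergence, for all horizons at once (Theorem \ref{uniq}). We do not settle uniqueness at high density.

For long horizons we have no pointwise gradient bound on the value function. We use only that its Dirichlet form and the entropy production of the crowd are bounded. The microscopic gradient of the value function then has a weak two-scale limit, in the spirit of \cite{ZP}, which we show to be the corrector. Doubling the variables over pairs of players makes the convergence strong, and this identifies the controls. The use of closed forms goes back to Varadhan's non-gradient method, see \cite{Q,KL}.

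Section 1 defines the game and the limit equations, and Section 2 collects preliminary lemmas. Sections 3, 4 and 5 treat convergence, existence and uniqueness. Section 6 treats $d=1$.

\section{Games with exclusion on lattice graphs}

\subsection{Notations}

The graph is $(\Z/L\Z)^d$, with $L$ large and $d\ge2$ until Section 6. We set $\mathcal V=\{\pm e_1,\dots,\pm e_d\}$. There are $N$ players, at distinct nodes $X^1,\dots,X^N$, and $\eta_x\in\{0,1\}$ is the number of players at $x$. A player at $x$ sees the environment $\tau_x\eta=(\eta_{x+z})_{z\in\Z^d}$, which belongs to $\Omega_*=\{\zeta\in\{0,1\}^{\Z^d}:\zeta_0=1\}$. A function of $\zeta$ is \emph{local} if it depends on finitely many coordinates.

Player $i$ chooses a control $a^i_t$ in a compact convex set $A\subset\mathbb R^{\mathcal V}$, as a predictable function of the past positions of all players. She jumps from $x$ to $x+e$ at rate $(L^2+La^i_{t,e})(1-\eta_{x+e})$ and maximizes
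$$J^i=\E\Big[\int_0^T\big(f(X^i_t/L,\tau_{X^i_t}\eta_t)-\ell(a^i_t,\tau_{X^i_t}\eta_t)\big)dt+g(X^i_T/L)\Big].$$
The standing assumptions are:
\begin{itemize}
\item $\ell:A\times\Omega_*\to\mathbb R$ and $f:\T^d\times\Omega_*\to\mathbb R$ are continuous and local, $\ell$ is strongly convex in $a$, and $g\in C^2(\T^d)$.
\item The initial positions are deterministic, and $L^{-d}\sum_i\delta_{X^i_0/L}$ converges weakly to $m^0dx$, where $m^0\in C^2(\T^d)$ and $0<m^0<1$.
\end{itemize}
We write $h(q,\zeta)=\max_{a\in A}(a\cdot q-\ell(a,\zeta))$ and call $\alpha(q,\zeta)$ the maximizer. Both are Lipschitz in $q$.

A \emph{rooted configuration} is a pair $(x,\eta)$ with $\eta_x=1$. For an edge $b$, let $\sigma_b$ exchange its ends and let $\eta^b=\eta\circ\sigma_b$. The \emph{move} $b$ is the involution
$$(x,\eta)^b=(\sigma_bx,\eta^b)\ \text{ if }\eta^b\ne\eta,\qquad (x,\eta)^b=(x,\eta)\ \text{ otherwise}.$$
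We write $F^b$ for $F$ composed with this move, and $\nabla_bF=F^b-F$. Sums $\sum_{x\in\eta}$ run over occupied nodes.

\subsection{Nash equilibria}

An \emph{anonymous feedback} is a Borel function $\fa(t,x,\eta)\in A$ used by all players. If exactly one end of $b=\{y,y+e\}$ is occupied, say $y$, we set $a_b=\fa_e(t,y,\eta)$. Otherwise $a_b=0$. Then $(X^i,\eta)$ has generator $\mathcal L=\sum_b(L^2+La_b)\nabla_b$. The best payoff $v(t,x,\eta)$ that one player can reach by an arbitrary deviation solves the finite Bellman system
\begin{equation}\label{bell}
(\partial_t+\mathcal L)v+r=0,\qquad r=f(x/L,\tau_x\eta)+h(q,\tau_x\eta)-\fa\cdot q,\qquad v(T,x,\eta)=g(x/L),
\end{equation}
where $Z_b=L\nabla_bv$ and $q=(Z_{\{x,x+e\}})_{e\in\mathcal V}$. If $\mu_t$ is the law of $\eta_t$, we put
$$\av{F}=\int_0^T\sum_\eta\mu_t(\eta)\,L^{-d}\sum_{x\in\eta}F(t,x,\eta)\,dt.$$
By Dynkin's formula and strong convexity, the average gain from deviating is
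\begin{equation}\label{gap}
L^{-d}\sum_i\big(v(0,X^i_0,\eta_0)-J^i\big)=\av{h(q)-\fa\cdot q+\ell(\fa)}\ge c\,\av{|\fa-\alpha(q)|^2}.
\end{equation}

\begin{Definition}[Approximate equilibria]
A sequence of anonymous feedbacks is a sequence of approximate equilibria if the left side of \eqref{gap} tends to $0$ as $L\to\infty$.
\end{Definition}

\begin{Proposition}\label{nash}
For each $L$ and $d\ge1$, the game has a unique Nash equilibrium among all predictable strategies, up to null sets. It is an anonymous feedback.
\end{Proposition}

\pf With $\fa=\alpha(q)$, \eqref{bell} is a locally Lipschitz differential system with linear growth. Its solution $v$ gives an equilibrium.

Let $(a^i)$ be any equilibrium and $Y^i_t$ the conditional expectation of the remaining payoff of player $i$. By martingale representation, $Y^i$ jumps by a bounded predictable amount $z^{ik}_e/L$ when player $k$ jumps by $e$. We set $z^{ik}_e=0$ if that jump is blocked. If $i$ switches to $a'$, her payoff changes by $\E'\int_0^T((a'-a^i)\cdot z^{ii}-\ell(a')+\ell(a^i))dt$. All strategies give equivalent laws, so $a^i=\alpha(z^{ii})$ almost everywhere. The vector $(Y^i_t-v(t,X^i_t,\eta_t))_i$ therefore has a drift bounded by $C_L$ times the size of its possible jumps, and it vanishes at time $T$. It\^o's formula for its square and Gronwall's lemma show that it is zero.\qed

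\subsection{Mean field game equations}

For $\rho\in(0,1)$, let $\nu_\rho$ be the Bernoulli product measure on $\Omega_*$ and $\langle\cdot\rangle_\rho$ its expectation. Moves are defined on $\Z^d$ as above. Write $(0,\zeta)^b=(\iota_b(\zeta),\zeta^b)$, so that $\iota_{\{0,e\}}=e(1-\zeta_e)$ and $\iota_b=0$ if $0\notin b$. Set $\partial_b\psi(\zeta)=\psi(\tau_{\iota_b}\zeta^b)-\psi(\zeta)$.

Let $\mathcal H_\rho$ be the Hilbert space of \emph{forms} $\omega=(\omega_b(\zeta))_b$ with $\|\omega\|^2=\sum_b\langle\omega_b^2\rangle_\rho<\infty$. Let $\mathcal E_\rho$ be the closure of $\{\partial\psi:\psi\text{ local}\}$. For $p\in\mathbb R^d$, the \emph{corrected gradient} $\xi^p=\xi^p_\rho$ is the orthogonal projection of $p\cdot\iota$ on $\mathcal E_\rho^\perp$. We write $\xi^p_e=\xi^p_{\{0,e\}}$ and $\xi^p_\circ=(\xi^p_e)_{e\in\mathcal V}$. Note that $\xi^p_e=0$ when $\zeta_e=1$. By cubic symmetry there is a scalar $D(\rho)$ with
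\begin{equation}\label{D}
\|\xi^p\|^2=2D(\rho)|p|^2,\qquad\sum_{e}e\,\langle\xi^p_e\rangle_\rho=2D(\rho)p.
\end{equation}
This is the self-diffusion coefficient \cite{KV,Sp}. By \cite{LOV1}, it is $C^\infty$ on $[0,1]$, with $D(0)=1$. Hence $\Gamma(\rho)=\int_0^\rho(1-D(s))s^{-1}ds$ is smooth, and $(1-D(m))\nabla\log m=\nabla\Gamma(m)$. The other coefficients of \eqref{mfg} are
$$V(\rho,p)=\sum_ee\,\langle(1-\zeta_e)\alpha_e(\xi^p_\circ,\zeta)\rangle_\rho,\qquad R(x,\rho,p)=\bar f(x,\rho)-\bar\ell(\rho,p),$$
with $\bar f=\langle f(x,\cdot)\rangle_\rho$ and $\bar\ell=\langle\ell(\alpha(\xi^p_\circ,\zeta),\zeta)\rangle_\rho$. Thus $R$ is bounded and $|V|\le C(1-\rho)$.

\begin{Definition}[Solutions]\label{sol}
A solution of \eqref{mfg} is a progressively measurable pair $(u,m)$ on a filtered probability space with the following properties. The function $u$ is bounded, $m$ takes values in a compact subset of $(0,1)$, and $\E\iint(|\nabla u|^2+|\nabla m|^2)<\infty$. Almost surely, $m\in C([0,T];L^2)$ solves the forward equation in the sense of distributions. For every smooth $\varphi$ and almost every $t$,
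$$\int u_t\varphi=\E\Big[\int g\varphi+\int_t^T\!\!\int\Big(-D(m)\nabla u\cdot\nabla\varphi+(V-\nabla\Gamma(m))\cdot\nabla u\,\varphi+R\varphi\Big)\,\Big|\,\mathcal F_t\Big].$$
\end{Definition}

A deterministic solution is a weak solution in the usual sense.

\emph{Remark 1: Take $\ell=|a|^2/2$ and $A$ a cube centered at $0$. Replacing occupation numbers by their means gives a game on a graph with congestion at the target node, of the type considered in \cite{G}. Its formal limit is \eqref{mfg} with $p\cdot\iota$ in place of $\xi^p$, so that $D=1-\rho$ and $V=2(1-\rho)p$ for small $p$. The true coefficients are different. By \eqref{D}, $V=2D(\rho)p+o(|p|)$. Moreover $D(\rho)<1-\rho$, because the scalar product of $p\cdot\iota$ with $\partial\psi$ equals $-2\langle\psi\sum_bp\cdot\iota_b\rangle_\rho$, which is not zero for all $\psi$.}

\section{Preliminary lemmas}

\subsection{The cell problem}

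Put a token on every site of $\Z^d$. The first lemma says that one hole is enough for a player to go anywhere.

\begin{Lemma}[Moving tokens]\label{move}
Let $\pi$ be a finite permutation of $\Z^d$ and $o\ne0$. One can realize $\pi$ by at most $C(|o|+\sum_z|\pi(z)-z|)$ exchanges of neighbors, in such a way that the token starting at $0$ is only ever exchanged with the token starting at $o$.
\end{Lemma}

\pf Since $d\ge2$, a transposition $(y\,y')$ is a product of at most $C|y-y'|$ exchanges avoiding any given third site. Move the token of $0$ along a shortest path to $\pi(0)$. Before each step, bring the token of $o$ in front of it by such a transposition. This takes $n\le C(|o|+|\pi(0)|)$ exchanges. The permutation left to perform fixes $\pi(0)$ and has total displacement at most $2n+\sum|\pi(z)-z|$. Write each of its cycles $(y_1\dots y_k)$ as a product of the transpositions $(y_i\,y_{i+1})$.\qed

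If $o$ is empty, these exchanges are moves of the rooted configuration. For $1\le j\le d$, fix such a sequence with $o=e_1$, $\pi(0)=e_j$ and $\pi(e_1)=e_j+e_1$. Let $o_k$ and $b_k$ be the positions of the hole and of the edge, relative to the root, just before the $k$-th move. Define the \emph{period}
$$\per_j(\omega)=\sum_k\langle(1-\zeta_{o_k})\omega_{b_k}\rangle_\rho.$$
The hole ends at the same relative position and $\nu_\rho$ is exchangeable. So $\per_j$ vanishes on $\mathcal E_\rho$, while $\per_j(p\cdot\iota)=(1-\rho)p_j$. In particular $D(\rho)>0$.

The Walsh functions $\prod_{z\in S}(\zeta_z-\rho)/\sqrt{\rho(1-\rho)}$, for finite $S\subset\Z^d\setminus\{0\}$, form an orthonormal basis of $L^2(\nu_\rho)$. Let $\psi_n$ be the component of $\psi$ of degree $|S|=n$, and $\mathcal D(\psi)=\sum_{b\not\ni0}\langle(\partial_b\psi)^2\rangle_\rho$. Then $\mathcal D(\psi)=\sum_n\mathcal D(\psi_n)$ and $\mathcal D(\psi_n)\le Cn\|\psi_n\|^2$. Truncating the degree and then the expansion, we see that
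\begin{equation}\label{core}
\psi\in L^2(\nu_\rho),\ \partial\psi\in\mathcal H_\rho\ \Longrightarrow\ \partial\psi\in\mathcal E_\rho.
\end{equation}

Extend a form to rooted configurations by $\omega_b(y,\zeta)=\omega_{b-y}(\tau_y\zeta)$. It is \emph{closed} if, for almost every $\zeta$, its sum is zero along every finite loop of moves starting from $(0,\zeta)$. The next lemma is a relative of the Liouville property of \cite{LOV2}.

\begin{Lemma}[Closed forms]\label{hodge}
If $\omega\in\mathcal H_\rho$ is closed, then $\omega-p\cdot\iota\in\mathcal E_\rho$, where $p_j=\per_j(\omega)/(1-\rho)$.
\end{Lemma}

\pf It suffices to find some $p$ with this property. When $\zeta_y=1$, let $I_y(\zeta)$ be the sum of $\omega$ along any path from $(0,\zeta)$ to $(y,\zeta)$. Lemma \ref{move} with $\pi=(0\,y)$ gives
\begin{equation}\label{Iy}
\|(1-\zeta_o)\zeta_yI_y\|_{L^2}\le C(|y|+|o|).
\end{equation}
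Let $k$ be smooth, compactly supported and of integral one. Set $k_M(y)=M^{-d}k(y/M)$, $\theta_y=\zeta_y(1-\zeta_{y+e_1})$ and $\psi_M=\sum_yk_M(y)\theta_yI_y$. On $\{\zeta^b\ne\zeta\}$, following each particle $y$ through the move gives
\begin{equation}\label{three}
\partial_b\psi_M=-\omega_b\sum_{y\in\zeta}c'_y+\sum_{y\in\zeta}c'_y\,\omega_b(y,\zeta)+\sum_{y\in\zeta}(c'_y-c_y)I_y,
\end{equation}
where $c_y=k_M(y)\theta_y(\zeta)$ and $c'_y=k_M(\sigma_by-\iota_b)\theta_{\sigma_by}(\zeta^b)$. We let $M\to\infty$.

The first term tends to $-\rho(1-\rho)\omega$ in $\mathcal H_\rho$, by the law of large numbers. The squared $L^2$ norm of the second is at most $CM^{-d}\sum_{|y|\le CM}\|\omega_{b-y}\|^2$. This tends to $0$ for each $b$ and has a bounded sum over $b$, so the second term tends weakly to $0$.

For $0\notin b$, the third term involves only boundedly many $y$ near $b$, and one end of $b$ is empty. By \eqref{Iy}, its norm is at most $CM^{1-d}$, and it vanishes except for $CM^d$ edges. As $d\ge2$, this part is bounded in $\mathcal H_\rho$ and tends weakly to $0$. For $b=\{0,e\}$, the third term is $(1-\zeta_e)P_{M,e}+O_{L^2}(M^{-d})$, where
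$$P_{M,e}=\sum_y\big(k_M(y-e)-k_M(y)\big)\theta_yI_y.$$
By \eqref{Iy}, $\|P_{M,e}\|\le C$ and $\|P_{M,e}+P_{M,-e}\|\le C/M$. Formula \eqref{three} for the kernel $k_M(\cdot-e)-k_M$ gives $\|\partial_bP_{M,e}\|\le C/M$ for $0\notin b$. Weak limits of $P_{M,e}$ are thus invariant under finite permutations of $\Z^d\setminus\{0\}$. By the Hewitt--Savage law they are constants, and they have the form $P\cdot e$. So $-\rho(1-\rho)\omega+P\cdot\iota$ is a weak limit of the forms $\partial\psi_M$, which lie in $\mathcal E_\rho$ by \eqref{core}.\qed

Let $\xi^{p,M}_\rho$ be the form $p\cdot\iota+\partial\psi$ of least norm, among functions $\psi$ of the sites in $[-M,M]^d$. It is continuous in $(\rho,p)$. By Dini's theorem, $\|\xi^{p,M}-\xi^p\|^2=\|\xi^{p,M}\|^2-2D(\rho)|p|^2$ tends to $0$ locally uniformly. Hence the law of $(\xi^p_\circ,\zeta)$ under $\nu_\rho$ is continuous in $(\rho,p)$, and so are $V$ and $R$.

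\subsection{Linear equations}

For functions on $(0,T)\times\T^d$, let $\|\cdot\|$ be the $L^2$ norm. With $I_k=[k,k+1]\cap[0,T]$, set
$$\tn z^2=\|\nabla z\|^2+\sum_k\sup_{t\in I_k}\|z_t\|_{L^2(\T^d)}^2,\qquad[\beta]=\sup_k\|\beta\|_{L^{d+3}(I_k\times\T^d)}.$$
The parabolic Sobolev inequality gives $\|\beta z\|\le C[\beta]\,\tn z$. Estimates like the following are familiar from the long-time theory of mean field games \cite{CP}.

\begin{Lemma}\label{lin}
Let $K^{-1}\le\kappa(t,x)\le1$ and $[\beta]\le K$. The constants below depend on $d$ and $K$, but not on $T$.
\begin{enumerate}
\item[(i)] If $|\beta|\le K$, $\partial_tz=\Delta z-\dv(z\beta)$ and $z_0>0$, then $C^{-1}\min z_0\le z\le C\max z_0$. Moreover $[\nabla z]$ and a H\"older norm of $z$ are at most $C\|z_0\|_{C^2}$.
\item[(ii)] If $\partial_tz=\dv(\kappa\nabla z-z\beta+G)$ and $z_0=0$, then $\tn z\le C\|G\|$.
\item[(iii)] If $\partial_tw+\dv(\kappa\nabla w)+\beta\cdot\nabla w+Q=0$, then $\operatorname{osc}w_t\le C(\|w_T\|_\infty+\|Q\|_\infty)$.
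\end{enumerate}
\end{Lemma}

\pf By Harnack's inequality \cite{AS} and conservation of mass, the propagator of $\partial_tz=\dv(\kappa\nabla z-z\beta)$ over one unit of time has a kernel bounded above and below. So data of zero mean decay exponentially. Duhamel's formula and the energy estimate on each $I_k$ give (ii), and duality gives (iii). The kernel bounds give the pointwise bounds of (i) for $t\ge1$, and Aronson's Gaussian bounds \cite{Ar} give them for $t\le1$. The rest of (i) is the local regularity of the heat equation with the divergence of a bounded field as source \cite{LSU}.\qed

For random functions, the squared norms $\|\cdot\|^2$ and $\tn\cdot^2$ include an expectation.

\begin{Lemma}[Duality]\label{dual}
Let $\kappa,\beta$ be as in Lemma \ref{lin}, almost surely. Let $w,\nabla w,F,Q$ be square integrable, all these functions being progressively measurable. Put $\mathcal Q=\dv(\kappa\nabla w+F)+\beta\cdot\nabla w+Q$, and suppose that $w_t=\E[\int_t^T\mathcal Q_sds\,|\,\mathcal F_t]$ in the sense of distributions, for almost every $t$. Then
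\begin{equation}\label{pair}
\E\int_0^T\langle w,\partial_tz\rangle=\E\int_0^T\langle\mathcal Q,z\rangle
\end{equation}
for every adapted $z$ with $z_0=0$, $\tn z<\infty$ and $\partial_tz$ square integrable in $H^{-1}$. Moreover $\|\nabla w\|\le C(\|F\|+\|Q\|)$, with $C=C(d,K)$.
\end{Lemma}

\pf For each Fourier mode, \eqref{pair} is Fubini's theorem. Sum over the modes with Fej\'er weights and pass to the limit. Now take $z$ as in Lemma \ref{lin}(ii) with $G=\nabla w$. Then \eqref{pair} reads $\|\nabla w\|^2=\E\iint(F\cdot\nabla z-Qz)$.\qed

\section{Convergence result}

Until Theorem \ref{conv}, we consider an arbitrary sequence of anonymous feedbacks, with $v$ given by \eqref{bell}. The macroscopic state is the pair of measures
$$\Theta^L_t=(m^L_t,U^L_t)=L^{-d}\sum_{x\in\eta_t}\big(1,v(t,x,\eta_t)\big)\delta_{x/L}.$$
Since $v$ is bounded uniformly in $L$, it stays in a compact metric space $\mathcal K$ for the weak topology.

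\subsection{A priori estimates}

Define $s_b$ by $\mu_t(\eta^b)=\mu_t(\eta)(1+s_b/L)^2$ and $s_b>-L$. This makes sense for $t>0$, as the chain is irreducible.

\begin{Lemma}\label{est}
With constants independent of $L$, of the starting time and of the initial law,
\begin{equation}\label{energy}
\av{\textstyle\sum_bZ_b^2}+\av{r^2}\le C,\qquad\int_0^T\E\,L^{-d}\sum_bs_b^2\,dt\le C.
\end{equation}
For $|z|+|o|\le L/C$,
\begin{equation}\label{swap}
\av{(1-\eta_{x+o})\eta_{x+z}\big(v(x+z,\eta)-v(x,\eta)\big)^2}\le C(|z|+|o|)^2/L^2.
\end{equation}
\end{Lemma}

\pf We have $(\partial_t+\mathcal L)v^2=-2vr+\sum_b(1+a_b/L)Z_b^2$ and $|r|\le C(1+|q|)$. This gives the first bound.

The quantity $\sum_\eta\mu_t\log\mu_t$ lies in $[-L^d\log2,0]$. Its derivative is $\sum_b\E[2(L^2+La_b)\log(1+s_b/L)]$. Since $\sum_\eta\mu_t(\eta^b)=1$, we have $2L\E s_b=-\E s_b^2$. The derivative is therefore at most $\sum_b\E(-s_b^2+2a_bs_b)$, which gives the second bound.

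Finally, $L|\nabla_b(\sqrt\mu\,v)|\le\sqrt\mu\,(|Z_b|+C|s_b|)$. Sum this along the path of Lemma \ref{move} from $(x,\eta)$ to $(x+z,\eta)$. Each intermediate state is an injective function of $(x,\eta)$. So \eqref{swap} follows from \eqref{energy} and the triangle inequality for the counting measure.\qed

We use two more tools. First, if $k^b=-k$, the change of variables given by the move $b$ yields the \emph{summation by parts}
\begin{equation}\label{ibp}
\sum_{x,\eta}\mu\,(L+a_b)F^bk=\sum_{x,\eta}\mu\,k\Big[\frac L2\nabla_bF+a_bF^b-\Big(s_b+\frac{s_b^2}{2L}\Big)F\Big].
\end{equation}
Second, call $\Phi$ \emph{cylindrical} if it is a smooth function of $t$ and of finitely many integrals $\langle m,\varphi_i\rangle$, $\langle U,\varphi_i\rangle$ of smooth functions. By Cauchy--Schwarz, $|L\nabla_b\langle U^L,\varphi\rangle|^2\le CL^{-d}\sum_{y\in\eta}Z_b(y,\eta)^2+CL^{-2d}$. Hence
\begin{equation}\label{cyl}
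\int_0^T\E\sum_b|L\nabla_b\Phi|^2dt\le C,\qquad\av{|L\nabla_{x+b}\Phi|^2}\le CL^{-d}\ \text{ for each edge $b$ of }\Z^d.
\end{equation}

\subsection{Compactness}

We test $\Theta^L$ against smooth functions, and use the uniform topology in time for $m^L$ and the $L^2(0,T)$ topology for $U^L$.

\begin{Lemma}\label{tight}
Every subsequence of $\Theta^L$ has a further subsequence that converges in law. Any limit has the form $\Theta=(m,mu)$, with $u$ bounded and $c\le m\le1-c$ for a constant $c>0$. Moreover $m$ is continuous and $[\nabla m]\le C$.
\end{Lemma}

\pf Put $\varphi_e(x)=L(\varphi((x+e)/L)-\varphi(x/L))$. With $b=\{x,x+e\}$,
\begin{equation}\label{drift}
(\partial_t+\mathcal L)\langle U^L,\varphi\rangle=L^{-d}\sum_{x\in\eta}\Big[-r\varphi+\sum_e(1-\eta_{x+e})(L+a_b)v^b\varphi_e\Big].
\end{equation}
For $m^L$ the same formula holds with $v=1$ and $r=0$. As $\sum_{x,e}\eta_x\eta_{x+e}\varphi_e=0$, the drift of $\langle m^L,\varphi\rangle$ is
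$$\langle m^L,\Delta\varphi\rangle+\langle B^L,\nabla\varphi\rangle+o(1),\qquad B^L=L^{-d}\sum_{x,e}\eta_x(1-\eta_{x+e})\fa_e\,e\,\delta_{x/L}.$$
Its martingale part has variance $O(L^{-d})$. So $m^L$ is tight with continuous limits, and each limit solves $\partial_tm=\Delta m-\dv B$ with $|B|\le C\min(m,1-m)$. Apply Lemma \ref{lin}(i) to $m$ and to $1-m$.

Let $Y_t=\langle U^L_t,\varphi\rangle$. Apply \eqref{drift}, \eqref{ibp} and \eqref{energy} to the chain started at time $t$ from an arbitrary configuration. This gives $|\E[Y_{t+\theta}-Y_t\,|\,\eta_t]|\le C(\sqrt\theta+1/L)$. Since $Y$ is bounded and $(Y_{t+\theta}-Y_t)^2=Y_{t+\theta}^2-Y_t^2-2Y_t(Y_{t+\theta}-Y_t)$, we get
$$\E\int_0^{T-\theta}(Y_{t+\theta}-Y_t)^2dt\le C(\sqrt\theta+1/L).$$
Thus $Y$ is tight in $L^2(0,T)$. Finally $|U^L|\le Cm^L$.\qed

\subsection{Two-scale limits}

Fix a subsequence along which $\Theta^L$ converges in law. We use the one-block and two-block estimates (\cite{KOV}, \cite[Chapters 5 and 10]{KL}) in the following form. Let $\psi$ be local and $\tilde\psi(\rho)$ its Bernoulli mean. Compare the average of $\psi(\tau_y\eta)$ over a cube of side $\delta L$ with $\tilde\psi$ of the density in that cube. The expected absolute difference, averaged over all cubes, tends to $0$ as $L\to\infty$ and then $\delta\to0$. This is uniform over laws with $\E\sum_bs_b^2\le CL^d$. By \eqref{energy} and convexity, it applies to the time average of $\mu_t$.

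Consequently, the image of $\av{\cdot}$ under $(t,x,\eta)\mapsto(t,x/L,\Theta^L_t,\tau_x\eta)$ converges weakly on $[0,T]\times\T^d\times\mathcal K\times\Omega_*$ to
$$\Pi=dt\;\mathbb P(\Theta_t\in d\Theta)\;m(x)\,dx\;\nu_{m(x)}(d\zeta).$$
Continuous functions $\Phi$ on this compact space are viewed as functions of $(t,x,\eta)$. Let $\av{(F^L)^2}\le C$. We write $F^L\rightharpoonup F$ if $\av{F^L\Phi}\to\int F\Phi\,d\Pi$ for all continuous $\Phi$. We say that $F^L\to F$ \emph{strongly} if
$$\inf_{\Phi\text{ continuous}}\Big(\int|F-\Phi|\,d\Pi+\limsup_L\av{|F^L-\Phi|}\Big)=0.$$
Weak limits exist along subsequences, and the $L^2$ norm is lower semicontinuous. Weak convergence is preserved under multiplication by a uniformly bounded, strongly convergent sequence. Strong convergence is preserved by Lipschitz functions. Finally, approximation by continuous local functions and the block estimates show that, if $F^L\to F$ strongly, then
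\begin{equation}\label{lln}
L^{-d}\sum_{x\in\eta_t}F^L\ \longrightarrow\ \int\langle F\rangle_{m_t(x)}m_t(x)\,dx\quad\text{in law in }L^1(0,T),\text{ jointly with }\Theta^L.
\end{equation}

Let $K_\delta$ be a smooth, even, nonnegative mollifier of width $\delta$, and $m^\delta=K_\delta*m$, $U^\delta=K_\delta*U$. These are continuous functions of $(x,\Theta)$. Averaging \eqref{swap} over $z$ and $o$ gives
$$\limsup_L\av{(1-m^\delta)(U^\delta-m^\delta v)^2}\le C\delta^2.$$
Outside a set of vanishing measure, $c/2\le m^\delta\le1-c/2$. Also $U^\delta/m^\delta\to u$ in $L^1(\Pi)$ as $\delta\to0$. Therefore $v\to u$ strongly, and so does $v^{x+b}=v+Z_{x+b}/L$.

Passing to a subsequence, we may assume that for every edge $b$ of $\Z^d$,
$$Z_{x+b}\rightharpoonup\omega_b,\qquad s_{x+b}\rightharpoonup\bar s_b,\qquad a_{x+b}-s_{x+b}\rightharpoonup J_b.$$
By \eqref{energy}, $\sum_b\int\omega_b^2d\Pi\le C$. So $\omega\in\mathcal H_{m(x)}$ for almost every $(t,x,\Theta)$.

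\begin{Lemma}\label{weak}
We have $\E\iint|\nabla u|^2<\infty$ and $\omega=\xi^{\nabla u}_m$.
\end{Lemma}

\pf \emph{Step 1: $\omega$ is closed.} Fix edges $b_1,\dots,b_k$ and a cylinder set $G\subset\Omega_*$ which prescribes all the sites involved and on which these moves form a loop. For $\tau_x\eta\in G$, let $(x_i,\eta_i)$ be the state just before the move $x+b_i$. Set
$$\lambda_i=(\mu(\eta_i)/\mu(\eta))^{1/2},\qquad F_i=\mathbf 1_G\,\lambda_iZ_{x+b_i}(x_i,\eta_i).$$
The map $(x,\eta)\mapsto(x_i,\eta_i)$ is injective. So $\av{F_i^2}\le C$, and $\av{\mathbf 1_G(\lambda_i-1)^2}\le C/L^2$ by telescoping. Hence $\av{F_i\Phi}=\av{\lambda_iF_i\Phi}+o(1)$. In the last sum the weight is $\mu(\eta_i)$, and we take $(x_i,\eta_i)$ as the new variable. By \eqref{cyl}, evaluating $\Theta^L$ at $\eta_i$ instead of $\eta$ costs $o(1)$. Since $\nu_\rho$ is exchangeable, $F_i$ converges weakly to $\mathbf 1_G$ times the $i$-th term of the sum of $\omega$ along the loop.

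Now $\sum_iF_i/\lambda_i=0$. Multiply by $\min(1,\lambda_1,\dots,\lambda_k)$. The coefficients of the $F_i$ become bounded and tend strongly to $1$ on $G$. So the sum of $\omega$ along the loop is zero. There are countably many loops to consider.

\emph{Step 2: the periods.} Follow the moves that define $\per_j$. The $k$-th one is a bijection from $\{\eta_{x+o_k}=0\}$ to $\{\eta_{x+o_{k+1}}=0\}$, and the first and last of these sets are the same. Telescoping the sums of $\mu F$ over these sets gives, for any $F$,
$$\sum_k\av{(1-\eta_{x+o_k})\big[L\nabla_{x+b_k}F+(2s_{x+b_k}+s_{x+b_k}^2/L)F^{x+b_k}\big]}=0.$$
Take $F=v\Phi\varphi(x/L)$ and then $F=\Phi\varphi(x/L)$, with $\Phi$ cylindrical. Using \eqref{cyl} and writing $\chi=m(1-m)$, we get for almost every $(t,\Theta)$
$$\partial_{x_j}(\chi u)=m\per_j(\omega)+2mu\per_j(\bar s),\qquad\partial_{x_j}\chi=2m\per_j(\bar s).$$
Since $\chi$ is bounded below, $u\in H^1$ and $\per_j(\omega)=(1-m)\partial_{x_j}u$. By Lemma \ref{hodge}, $\omega-\nabla u\cdot\iota\in\mathcal E_m$.

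\emph{Step 3: $\omega\perp\mathcal E_m$.} Let $\psi$ be local, $\Phi$ cylindrical and $G=\varphi(x/L)\psi(\tau_x\eta)$. Dynkin's formula for the bounded function $v\Phi G$, divided by $L$, gives
$$L^{-1}\av{G(\partial_t+\mathcal L)(v\Phi)}+\av{\textstyle\sum_b(L+a_b)(v\Phi)^b\nabla_bG}\longrightarrow0.$$
We claim that the first term tends to $0$. By \eqref{bell}, \eqref{energy}, \eqref{cyl} and Taylor's formula, it suffices that $L^{-1}(\partial_t+\mathcal L)\langle U^L,\varphi_i\rangle\to0$ in $L^1$, and likewise for $m^L$. By \eqref{drift}, this quantity is $L^{-d}\sum_{x\in\eta}v\sum_e(1-\eta_{x+e})\,e\cdot\nabla\varphi_i+o(1)$. It tends to $0$ by \eqref{lln}, because $\sum_ee=0$.

In the second term we use \eqref{ibp} with $k=\nabla_bG$. The limit is
$$\int\Phi\varphi\sum_b\partial_b\psi\,\big(\tfrac12\omega_b+uJ_b\big)\,d\Pi=0.$$
The same computation with $1$ in place of $v$ gives $\sum_b\langle J_b\partial_b\psi\rangle_m=0$ almost everywhere. Since $u$ does not depend on $\zeta$, we conclude that $\sum_b\langle\omega_b\partial_b\psi\rangle_m=0$.\qed

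The controls are nonlinear functions of $Z$, so weak convergence is not enough.

\begin{Lemma}\label{strong}
For each $b$, $Z_{x+b}\to\omega_b$ strongly. In particular $q\to\xi^{\nabla u}_\circ$ strongly.
\end{Lemma}

\pf Let $W=v(x,\eta)-v(y,\eta)$ and $K=K_\delta((x-y)/L)$. We apply Dynkin's formula to $L^{-2d}\sum_{x,y\in\eta}KW^2$. This is nonnegative at time $0$ and at most $C\delta^2$ at time $T$. For $x\ne y$, a move displaces at most one of the two players. By symmetry in $(x,y)$, we obtain
$$S_1\le C\delta^2+4S_2-2S_3,$$
where, with $K_e=L\big(K_\delta((x+e-y)/L)-K\big)$,
\begin{align*}
S_1&=\av{L^{-d}\textstyle\sum_{y\in\eta}K\sum_b(1+a_b/L)\big(Z_b(x,\eta)-Z_b(y,\eta)\big)^2},\qquad S_2=\av{r\,L^{-d}\textstyle\sum_{y\in\eta}KW},\\
S_3&=\av{L^{-d}\textstyle\sum_{y\in\eta,\,y\ne x}\sum_e(1-\eta_{x+e})(L+a_b)(W^b)^2K_e},\qquad b=\{x,x+e\}.
\end{align*}
An edge near $x$ has little influence on a typical $y$. Indeed, by \eqref{energy}, for each fixed $b$,
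\begin{equation}\label{far}
\av{L^{-d}\textstyle\sum_{y\in\eta}Z_{x+b}(y,\eta)^2}\le CL^{-d}.
\end{equation}
Let $\mathcal B$ be a finite set of edges of $\Z^d$. In $S_1$, keep only the pairs for which $x+\mathcal B$ and $y+\mathcal B$ are disjoint, and only the edges of these two sets. By \eqref{far}, for fixed $\delta$,
$$S_1\ge2\sum_{b\in\mathcal B}\av{m^\delta Z_{x+b}^2}-o(1).$$
Since $v\to u$ strongly, $\limsup_L|S_2|\le C\|m^\delta u-U^\delta\|_{L^2(\Pi)}$, which tends to $0$ with $\delta$.

In $S_3$ we use \eqref{ibp} for each $y$, with $\frac L2\nabla_bW^2=\frac12(W+W^b)(Z_b(x,\eta)-Z_b(y,\eta))$. Let $j=m\sum_ee\langle(1-\zeta_e)J_{\{0,e\}}\rangle_m$, which is square integrable. By \eqref{far}, Lemma \ref{weak} and \eqref{D},
$$S_3\to\E\iiint m(y)\nabla K_\delta(x-y)\cdot\Big[2\big(u(x)-u(y)\big)(mD(m)\nabla u)(x)+\big(u(x)-u(y)\big)^2j(x)\Big]dy\,dx\,dt.$$
As $\delta\to0$, $(u(x)-u(x-\delta z))/\delta\to z\cdot\nabla u$ in $L^2$, and $u$ is bounded. So the term with $j$ tends to $0$. The other tends to $-2\E\iint m^2D(m)|\nabla u|^2=-\int m\sum_b\omega_b^2\,d\Pi$. We have proved that
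$$\limsup_{\delta\to0}\limsup_L\sum_{b\in\mathcal B}\av{m^\delta Z_{x+b}^2}\le\int m\sum_b\omega_b^2\,d\Pi.$$
For continuous $\Phi_b$, expanding the square gives
$$\limsup_{\delta\to0}\limsup_L\sum_{b\in\mathcal B}\av{m^\delta(Z_{x+b}-\Phi_b)^2}\le\int m\Big(\sum_{b\notin\mathcal B}\omega_b^2+\sum_{b\in\mathcal B}(\omega_b-\Phi_b)^2\Big)d\Pi.$$
The right side can be made arbitrarily small. Since $m^\delta\ge c/2$ outside a set of vanishing measure, the lemma follows.\qed

\subsection{The limit equations}

\begin{Proposition}\label{limit}
Suppose that $\fa\to\bar\fa$ strongly. Then $(u,m)$ satisfies Definition \ref{sol} for its own filtration, with $V$ and $R$ replaced by
$$\tilde V=\sum_ee\,\langle(1-\zeta_e)\bar\fa_e\rangle_m,\qquad\tilde R=\big\langle f+h(\xi^{\nabla u}_\circ,\zeta)-\bar\fa\cdot\xi^{\nabla u}_\circ\big\rangle_m.$$
\end{Proposition}

\pf By \eqref{lln}, the field $B$ of Lemma \ref{tight} is $m\tilde V$. This is the forward equation.

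Fix $t_0$ and a continuous function $\Psi$ of the path $\Theta|_{[0,t_0]}$, with values in $[1,2]$. Weight the law of the chain by $\Psi(\Theta^L)$ and normalize. On $[t_0,T]$ we get the same Markov chain with another initial law. So \eqref{energy}, \eqref{ibp} and \eqref{cyl} hold for it, with new $\mu$ and $s_b$. All strong convergences persist, since the density is at most $2$.

Under this law, take $F=\Phi$ cylindrical and $k=(1-\eta_{x+e})\varphi_e$ in \eqref{ibp}, and sum over edges. As in Lemma \ref{tight}, the terms of order $L$ on the left give $\av{\Phi\Delta\varphi}+o(1)$. We find $m\sum_ee\langle(1-\zeta_e)\bar s_{\{0,e\}}\rangle_m=\nabla m$, that is, $j=m\tilde V-\nabla m$. Next take $F=v$ and use \eqref{drift}. For smooth $\varphi(t,x)$ vanishing for $t\le t_0$, we get
$$\E\,\Psi\int m_Tg\varphi_T=\E\,\Psi\iint\Big(mu\,\partial_t\varphi+(uj+mD(m)\nabla u)\cdot\nabla\varphi-m\tilde R\varphi\Big).$$
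Letting $t_0$ and $\Psi$ vary in countable families, we obtain for almost every $t$
$$m_tu_t=\E\Big[m_Tg+\int_t^T\big(\dv(uj+mD(m)\nabla u)+m\tilde R\big)\,\Big|\,\mathcal F_t\Big].$$
Convolve this with $K_\delta$ and divide by $m^\delta$. The process $m^\delta$ is adapted, bounded below and absolutely continuous in time, with $\partial_tm^\delta=-\dv K_\delta*j$. We apply the product rule, test against $\varphi$ and let $\delta\to0$. The integrand in time converges in $L^1$ to
$$\int\Big(-(uj+mD\nabla u)\cdot\nabla\frac\varphi m+j\cdot\nabla\frac{u\varphi}m+\tilde R\varphi\Big)=\int\Big(-D\nabla u\cdot\nabla\varphi+\frac{j+D\nabla m}m\cdot\nabla u\,\varphi+\tilde R\varphi\Big).$$
Finally $(j+D\nabla m)/m=\tilde V-\nabla\Gamma(m)$.\qed

\begin{Theorem}[Convergence]\label{conv}
Let $d\ge2$ and $T>0$, under the assumptions of Section 1. Consider the Nash equilibria of the game, or any sequence of approximate equilibria. Every subsequence has a further subsequence along which $\Theta^L$ converges in law to $(m,mu)$, where $(u,m)$ is a solution of \eqref{mfg} in the sense of Definition \ref{sol}. Along it, the values and the controls converge strongly:
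$$v\to u,\qquad\fa\to\alpha(\xi^{\nabla u}_\circ,\zeta).$$
\end{Theorem}

\pf By Proposition \ref{nash}, the Nash equilibria are approximate equilibria. Lemma \ref{tight} gives the subsequence. By \eqref{gap} and Lemma \ref{strong}, $\fa\to\alpha(\xi^{\nabla u}_\circ,\zeta)$ strongly. For this limit, $\tilde V=V(m,\nabla u)$ and $\tilde R=R(x,m,\nabla u)$ in Proposition \ref{limit}.\qed

\section{Existence result}

Theorem \ref{conv} provides solutions that may be random. We now show that deterministic ones exist, and that the game can reach all of them.

\begin{Theorem}[Existence and converse]\label{exist}
Under the assumptions of Theorem \ref{conv}, system \eqref{mfg} has a deterministic solution. For every deterministic solution $(\bar u,\bar m)$, the functions $\bar m$ and $\nabla\bar u$ are H\"older continuous, and there are approximate equilibria for which $\Theta^L\to(\bar m,\bar m\bar u)$ in probability.
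\end{Theorem}

\pf \emph{Existence.} Let $\hat m$ and $P$ be continuous on $[0,T]\times\T^d$, with values in $(0,1)$ and $\mathbb R^d$. The field $\beta=V(\hat m,P)/(1-\hat m)$ is bounded independently of $(\hat m,P)$. Solve
$$\partial_tm=\Delta m-\dv\big((m(1-m))_+\beta\big),\qquad m_0=m^0.$$
Lemma \ref{lin}(i), applied to $m$ and $1-m$, gives $c\le m\le1-c$ and bounds $[\nabla m]$ and a H\"older norm of $m$. Then solve the linear equation
$$\partial_tu+\dv(D(m)\nabla u)+\big((1-m)\beta-\nabla\Gamma(m)\big)\cdot\nabla u+R(x,m,P)=0,\qquad u_T=g.$$
In non-divergence form it has a positive H\"older leading coefficient, a drift in $L^{d+3}$ and a bounded source. By \cite[Theorem IV.9.1]{LSU}, $u$ is bounded in $W^{2,1}_{d+3}$, so $\nabla u$ is bounded in a H\"older space.

The map $(\hat m,P)\mapsto(m,\nabla u)$ thus sends the closed convex set $\{c\le\hat m\le1-c\}$ into a compact subset of itself. It is continuous, by these bounds, the continuity of $V$ and $R$, and uniqueness for both equations. Schauder's theorem gives a solution. By Lemma \ref{dual}, any deterministic $\bar u$ coincides with the $W^{2,1}_{d+3}$ solution of its own linear equation. This gives the regularity.

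\emph{Converse.} Let $a^*(t,x,\zeta)=\alpha(\xi^{\nabla\bar u}_\circ,\zeta)$, at density $\bar m(t,x)$. Let $a^M$ be its conditional expectation under $\nu_{\bar m(t,x)}$ given the sites of $[-M,M]^d$. It is continuous, local and takes values in $A$. For fixed $M\ge1$, use the feedback $a^M(t,x/L,\tau_x\eta)$, and apply Proposition \ref{limit} to any limit point $(u,m)$.

The flux $m\tilde V$ is a polynomial in $m$ with bounded coefficients. At $m=\bar m$ it is exactly $\bar mV(\bar m,\nabla\bar u)$, by the choice of $a^M$. So $m=\bar m$ by Gronwall's lemma.

The term $\tilde R$ is Lipschitz in $\nabla u$, uniformly in $M$. At $\nabla u=\nabla\bar u$ it differs from $R$ by $Q=\langle(a^*-a^M)\cdot\xi^{\nabla\bar u}_\circ\rangle_{\bar m}$, and $\|Q\|\to0$ as $M\to\infty$ by martingale convergence. Lemma \ref{dual} gives $\|\nabla(u-\bar u)\|\le C\|Q\|$. Testing the equation against $1$ bounds the mean of $u-\bar u$ in the same way. Finally, the gain \eqref{gap} converges to
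$$\E\iint\bar m\,\big\langle h(\xi^{\nabla u}_\circ)-a^M\cdot\xi^{\nabla u}_\circ+\ell(a^M)\big\rangle_{\bar m}.$$
This tends to $0$ as $M\to\infty$, uniformly over the limit points. It remains to let $M=M_L$ grow slowly enough.\qed

\section{Uniqueness}

The criteria of \cite{G,AP} do not apply to \eqref{mfg}: the diffusion depends on $m$, and $V$ need not be the gradient of the Hamiltonian. We show that the Lasry--Lions argument survives at low density, uniformly in $T$. We add one assumption.
\begin{itemize}
\item[(S)] The maps $q\mapsto\alpha(q,\zeta)$ and $q\mapsto\ell(\alpha(q,\zeta),\zeta)$ have bounded first and second derivatives.
\end{itemize}
An example is $A=[-1,1]^{\mathcal V}$ and $\ell=\sum_ec_e(\zeta)(1-\sqrt{1-a_e^2})$, with arbitrary positive local congestion weights $c_e$.

We first need regularity in the density. The estimates weighted by the degree follow the method of \cite{LOV1}.

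\begin{Lemma}\label{lip}
Under (S), for $0<\rho<\rho'\le1/2$,
$$|V(\rho,p)-V(\rho',p)|+|\bar\ell(\rho,p)-\bar\ell(\rho',p)|\le C(1+|p|^2)(\sqrt{\rho'}-\sqrt\rho).$$
\end{Lemma}

\pf Put $\gamma=\sqrt{\rho'}-\sqrt\rho$. We work with $\xi=\xi^{p,M}_\rho=p\cdot\iota+\partial\psi$ and obtain bounds uniform in $M$. Primes refer to $\rho'$. We identify functions with their Walsh coefficients, and $\mathsf N$ multiplies degree $n$ by $n$.

In these coordinates $\mathcal D$ does not depend on $\rho$, and $\partial_{\{0,e\}}=P_eS_e$. Here $S_e+\mathrm{Id}$ shifts each line of $\Z^d\setminus\{0\}$ parallel to $e$ by one step, skipping the origin. The projection $P_e$ is multiplication by $1-\zeta_e$. It acts on the coordinate $e$ by the matrix with diagonal entries $1-\rho$, $\rho$ and off-diagonal entries $-\sqrt{\rho(1-\rho)}$. So it changes the degree by at most one, and $\|P_e-P_e'\|\le C\gamma$. Moreover
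\begin{equation}\label{shift}
\|S_e\phi_n\|^2\le Cn\,\mathcal D(\phi_n).
\end{equation}
To see this, shift an $n$-set one element at a time, line by line, front element first. Each step is an exchange of neighbors, or the transposition of $e$ and $-e$, which is a bounded product of exchanges avoiding $0$. The initial set is determined by the current set and the site being moved. Cauchy--Schwarz gives \eqref{shift}.

Let $y_e=p\cdot e+S_e\psi$, so that $\xi_e=P_ey_e$. The Euler equation is $\mathcal D(\psi,\phi)+\sum_e(P_ey_e,S_e\phi)=0$. Take $\phi=\sum_n\theta_n^2\psi_n$ with $\theta_0=0$, and drop the nonnegative terms $\|P_e\sum_n\theta_ny_{e,n}\|^2$. This gives
$$\sum_n\theta_n^2\mathcal D(\psi_n)\le\sqrt\rho\sum_e\sum_{n\ge0}(\theta_{n+1}-\theta_n)^2\|y_{e,n}\|\,\|y_{e,n+1}\|.$$
Choose $\theta_n=n^{k/2}$ for $n\ge1$, successively for $k=0,1,2,3$. With \eqref{shift} we get $\sum_nn^k\mathcal D(\psi_n)\le C\rho|p|^2$. Hence $\|\mathsf Ny_e\|+\|\mathsf N\xi_e\|\le C\sqrt\rho\,|p|$.

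Subtract the Euler equations for $\rho$ and $\rho'$, with $\phi=\psi-\psi'$. By \eqref{shift},
$$\mathcal D(\phi)+\sum_e\|P_eS_e\phi\|^2=\sum_e\big((P'_e-P_e)y'_e,S_e\phi\big)\le C\gamma|p|\,\mathcal D(\phi)^{1/2}.$$
So the coefficients satisfy $\|\xi_e-\xi'_e\|\le C\gamma|p|$.

Now couple $\zeta\le\zeta'$, with laws $\nu_\rho$ and $\nu_{\rho'}$, independently over the sites. Conditional expectation given $\zeta$ multiplies Walsh coefficients by $\lambda^{\mathsf N}$, where $\lambda^2=\rho(1-\rho')/(\rho'(1-\rho))$. Since $1-\lambda\le4\gamma/\sqrt{\rho'}$,
$$\big\|\E[\xi'_e(\zeta')\,|\,\zeta]-\xi_e(\zeta)\big\|\le C\gamma|p|,\qquad\E|\xi'_e(\zeta')-\xi_e(\zeta)|^2=\|\xi'_e\|^2-\|\xi_e\|^2-2(\lambda^{\mathsf N}\xi'_e-\xi_e,\xi_e)\le C\gamma|p|^2.$$
Both $V$ and $\bar\ell$ are means of functions $F(\xi_\circ,\zeta)$ that are bounded, local in $\zeta$, and have two bounded derivatives in $\xi_\circ$. Changing $\zeta'$ to $\zeta$ in the second argument costs $C(\rho'-\rho)$. Taylor's formula in the first argument and the last display finish the proof.\qed

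\begin{Theorem}[Uniqueness]\label{uniq}
Let $d\ge2$ and $K\ge1$, and assume (S) in addition to the assumptions of Section 1. There is $\varepsilon_0>0$, depending only on $d$, $A$, $\ell$ and $K$, with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$ and
$$m^0\ge\varepsilon/K,\qquad\|m^0\|_{C^2}\le K\varepsilon,\qquad\|g\|_{C^2}\le K,\qquad|\bar f(x,0)|\le K,\qquad-K/\varepsilon\le\partial_\rho\bar f\le K.$$
Then, for every $T>0$, system \eqref{mfg} has exactly one solution, and it is deterministic. For the Nash equilibria, $\Theta^L\to(m,mu)$ in probability and $\av{|v-u(t,x/L)|}\to0$.
\end{Theorem}

\emph{Remark 2: The coupling need not be weak. A penalty of order $1/\varepsilon$ for each occupied neighboring node is allowed, and its effect on the macroscopic equations is of order one.}

\pf Constants below do not depend on $T$ or $\varepsilon$. Let $(\bar u,\bar m)$ be a deterministic solution and $(u,m)$ any solution. By Lemma \ref{lin}(i), both densities lie in $[\varepsilon/C,C\varepsilon]$, they are uniformly H\"older, and $[\nabla m]+[\nabla\bar m]\le C\varepsilon$. In particular $|R|\le C$ along them. Lemma \ref{lin}(iii) bounds the oscillation of $\bar u_t$. The $W^{2,1}_{d+3}$ estimate on time intervals of bounded length then gives $|\nabla\bar u|\le C$.

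Let $H(\rho,p)=\langle h(\xi^p_\circ,\zeta)\rangle_\rho$. It is convex and Lipschitz in $p$, and $\bar\ell=p\cdot\nabla_pH-H$. Put $W=V-\nabla_pH$, so that
$$V\cdot p-\bar\ell=H+W\cdot p,\qquad W\cdot p'=\big\langle\alpha(\xi^p_\circ,\zeta)\cdot(p'\cdot\iota-\xi^{p'})_\circ\big\rangle_\rho.$$
We have $\|p'\cdot\iota-\xi^{p'}\|^2=2(1-\rho-D(\rho))|p'|^2\le C\rho|p'|^2$. Hence $|W|$ and the Lipschitz constant of $W$ in $p$ are at most $C\sqrt\rho$.

Set $w=u-\bar u$, $z=(m-\bar m)/\varepsilon$ and $\phi=\bar f(x,m)-\bar f(x,\bar m)-K(m-\bar m)$. The hypothesis on $\bar f$ gives
\begin{equation}\label{mono}
\phi^2\le-2K\phi z.
\end{equation}
Also $|\sqrt m-\sqrt{\bar m}|\le C\sqrt\varepsilon|z|$. The equation for $z$ is
$$\partial_tz=\Delta z-\dv\Big(zV(m,\nabla u)+\frac{\bar m}\varepsilon\big(V(m,\nabla u)-V(\bar m,\nabla\bar u)\big)\Big).$$
Lemmas \ref{lin}(ii) and \ref{lip} give $\tn z\le C\|\nabla w\|+C\sqrt\varepsilon\|z\|$. So $\tn z\le C\|\nabla w\|$ for small $\varepsilon$.

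Next, $w_t=\E[\int_t^T\mathcal Q\,|\,\mathcal F_t]$, with
$$\mathcal Q=\dv(D(m)\nabla w+F)-\nabla\Gamma(m)\cdot\nabla w+H(m,\nabla u)-H(m,\nabla\bar u)+\phi+Q.$$
Here $F=(D(m)-D(\bar m))\nabla\bar u$ and
\begin{align*}
Q={}&W(m,\nabla u)\cdot\nabla u-W(m,\nabla\bar u)\cdot\nabla\bar u+\big[V(\rho,\nabla\bar u)\cdot\nabla\bar u-\bar\ell(\rho,\nabla\bar u)\big]_{\rho=\bar m}^{\rho=m}\\
&-\nabla(\Gamma(m)-\Gamma(\bar m))\cdot\nabla\bar u+K(m-\bar m).
\end{align*}
By the bounds on $W$, Lemma \ref{lip} and $\|z\nabla\bar m\|\le C\varepsilon\tn z$, we have $\|F\|+\|Q\|\le C\sqrt\varepsilon\|\nabla w\|$. The difference of the Hamiltonians is a bounded field times $\nabla w$. So Lemma \ref{dual} gives $\|\nabla w\|\le C\|\phi\|$ for small $\varepsilon$.

Finally we apply \eqref{pair} to $w$ and $z$. The second-order terms leave $(1-D(m))\nabla w\cdot\nabla z$, where $1-D(m)=O(\varepsilon)$. This term contributes at most $C\sqrt\varepsilon\|\nabla w\|^2$. So do the terms with $F$, $Q$, $W$, $\nabla\Gamma(m)$ and $V(m,\nabla\bar u)-V(\bar m,\nabla\bar u)$. Writing $H(p)$ for $H(m,p)$, we are left with
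\begin{multline*}
\E\iint\Big(-\phi z+\frac m\varepsilon\big[H(\nabla\bar u)-H(\nabla u)+\nabla_pH(\nabla u)\cdot\nabla w\big]\\
+\frac{\bar m}\varepsilon\big[H(\nabla u)-H(\nabla\bar u)-\nabla_pH(\nabla\bar u)\cdot\nabla w\big]\Big)\le C\sqrt\varepsilon\|\nabla w\|^2.
\end{multline*}
Both brackets are nonnegative by convexity. With \eqref{mono}, we get $\|\nabla w\|^2\le C\|\phi\|^2\le C\sqrt\varepsilon\|\nabla w\|^2$. For small $\varepsilon$ this forces $\nabla w=0$, then $z=0$, $\mathcal Q=0$ and $w=0$. The convergence follows from Theorem \ref{conv}.\qed

\section{The single file}

For $d=1$ players cannot pass each other and Lemma \ref{move} fails. The outcome is then far from the prediction of Remark 1.

\begin{Theorem}[Single file]
Let $d=1$ and $T>0$, under the assumptions of Section 1. Suppose that $f=f(x)$ is Lipschitz, $0\in A$ and $\ell\ge0=\ell(0,\cdot)$. Then the Nash equilibrium satisfies $\av{|\fa|^2}\le C/\sqrt L$, and $m^L$ converges in probability to the solution of the heat equation.
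\end{Theorem}

\pf Label the players in cyclic order, which the dynamics preserves. Let $Y^i$, $Z^i_b$, $q^i$ be the values of $v$, $Z_b$, $q$ for player $i$. For $k<N$, let a bar denote the average over the players $i+1,\dots,i+k$. Each edge touches at most two players, so
$$\sum_i\sum_{b\ni X^i}(\bar Z^i_b)^2\le\frac2k\sum_i\sum_b(Z^i_b)^2.$$
The arcs from $X^i$ to $X^{i+k}$ have total length $kL$. Hence the averages over $i$ of $(f^i-\bar f^i)^2$ and $(g^i-\bar g^i)^2$ are at most $Ck/N$, where $f^i=f(X^i/L)$ and $g^i=g(X^i/L)$. Also $|\alpha(q)|+\ell(\alpha(q))\le C|q|$.

Apply Dynkin's formula to $y(t)=N^{-1}\sum_i\E(Y^i_t-\bar Y^i_t)^2$, and keep only the edges at $X^i$ in the quadratic term. The first bound of \eqref{energy} holds for $d=1$, and gives
$$y(t)+\frac cN\sum_i\E\int_t^T|q^i|^2\le C\Big(\frac1k+\frac kN\Big)+C\int_t^Ty.$$
Gronwall's lemma with $k=\lfloor\sqrt N\rfloor$ gives the bound on $\fa$. So the field $B^L$ in the proof of Lemma \ref{tight} tends to $0$.\qed

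\end{document}
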